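# Harmless and Harmful Attractors at Infinity for Gradient Descent Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In "Local Minima and Attractors at Infinity for Gradient Descent Learning Algorithms", Blackmore, Williamson and Mareels argue that an online learning algorithm is lost to infinity whenever the gradient flow of its cost has an unbounded solution. We ask how strong such an attractor at infinity must be before it does harm. We answer this for half spaces parametrized through a rapidly decaying function, where the cost behaves like $A(a/\|a\|)/\|a\|$ for large parameters $a$. Under a regularity assumption on $A$, the algorithm is stable for all small step sizes if, at each critical direction with $A>0$, the negative eigenvalues of the Hessian of $A$ sum to less than $-3A$. It is unstable for all small step sizes if one such sum exceeds $-3A$. Both cases occur for flows with exactly two unbounded orbits. We also classify the behaviour at a fixed step size, and settle two questions left open by those authors.

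**Key words:** attractor at infinity, stochastic gradient descent, null recurrence, principal eigenvalue, decision region

**AMS Subject Classifications:** 68T05, 60J05, 62L20

## 1 Introduction

Blackmore, Williamson and Mareels [4] studied an online algorithm for learning decision regions by means of the gradient flow of an averaged cost. They say that there is an *attractor at infinity* if some solution of the flow is unbounded, and their condition *C4* forbids this. From a large deviations heuristic they expect that, with a fixed step size, the estimates end up at infinity exactly when such an attractor is present. Their example is the parametrization $\psi(a^\top x+1)$ of half spaces, with $\psi(t)=te^{-t^2}$.

An attractor at infinity in this sense may consist of a single orbit. How strong must it be before it harms the algorithm? One might guess that any unbounded solution is fatal, because the noise will find it. One might equally guess that a null set of unbounded solutions is harmless, because the noise will leave it. We show that both guesses are wrong, however small the step size.

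For rapidly decaying $\psi$ we attach to the cost an explicit number $\kappa_0\in[0,\infty]$, which compares the rate at which solutions are pushed away from an escape route with the rate at which they travel along it. Condition *C4* says that $\kappa_0=\infty$. Our main result, Theorem 3.5, is that the true threshold is $\kappa_0=3$, in every dimension. Above the threshold the estimates have a limiting distribution, and the attractor shows itself as a power law tail. Below it they spend a vanishing fraction of their time in every bounded set.

Later work on stochastic gradient descent does not cover this situation. The large deviations theory of Azizian, Iutzeler, Malick and Mertikopoulos [2] assumes a coercive cost. The power law tails of [8, 10] come from noise that grows with the parameter, whereas our updates are bounded. Herzog and Mattingly [9] showed that noise stabilizes certain planar flows with isolated explosive orbits, which resembles the harmless side of our threshold.

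The algorithm is a Markov chain with asymptotically zero drift, as studied by Lamperti [13]. Georgiou, Menshikov, Mijatović and Wade [5] showed how transverse noise can make such a chain transient. They assume zero drift, and radial and total variances whose limits are positive and independent of direction. None of these assumptions holds here. We borrow the angular diffusion and its moment exponent from Khasminskii [11] and Arnold [1], and their use in estimating invariant measures from Baxendale [3]. The small noise limit of the principal eigenvalue that we need has the form found by Kifer [12] under hyperbolicity assumptions. We prove it directly, since our critical points may be degenerate and our angular drift discontinuous.

Section 2 sets up the problem, and section 3 contains the general results. In section 4 we prove that the example of [4] has an attractor at infinity for every target, which was left open there, and find the rate of escape. Section 5 computes the threshold for uniform examples in a ball. Section 6 treats nonuniform examples and answers the question in section 7 of [4]. Section 7 concludes, and two technical lemmas are proved in the appendix.

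## 2 Problem Formulation and Previous Results

Let $n\ge2$, and let $X\subset\mathbb R^n$ be compact and convex with the origin in its interior. The examples $x_k\in X$ are independent with density $p$. We assume that $p$ is the restriction to $X$ of a smooth function and that $p(0)>0$. For a fixed target $a^*\in\mathbb R^n$, the label $y(x)$ is $1$ if $a^{*\top}x+1\ge0$ and $-1$ otherwise.

**Definition 2.1** *A* localized parametrization *is a function $f(a,x)=\psi(a^\top x+1)$, where $\psi$ is a Schwartz function with $\operatorname{sgn}\psi(t)=\operatorname{sgn}t$ and $\psi'(1)\ne0$.*

The algorithm considered in [4] is the following.

**Algorithm 2.2** *Given $\mu>0$, $\varepsilon>0$ and $a_0\in\mathbb R^n$, put $g=\frac2\pi\arctan(f/\varepsilon)$ and*
$$a_{k+1}=a_k-\mu\,\frac{\partial f}{\partial a}(a_k,x_k)\,\big(g(a_k,x_k)-y(x_k)\big).$$

Define
$$\Phi(z)=\frac2\pi\int_0^z\arctan(u/\varepsilon)\,du,\qquad L_y(t)=\Phi(\psi(t+1))-y\,\psi(t+1).$$
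The $L_y$ are Schwartz functions, and the update at $a$ is $\Delta=-\mu L'_{y(x)}(a^\top x)\,x$. Thus the algorithm is stochastic gradient descent on $J(a)=\mathbb E\,L_{y(x)}(a^\top x)$. We say that $J$ has an attractor at infinity if $\dot a=-\partial J/\partial a$ has a solution which is unbounded for $t\geq0$.

The cost used in [4] is the smoothed version $\tilde J$ of $J$, in which $g(a^*,x)$ replaces $y(x)$. We work with the exact mean cost $J$, and treat $\tilde J$ as well when answering the questions of [4].

For $x$ near $0$ the label is $1$ and $p$ is bounded below. The map $x\mapsto\Delta$ has derivative $-\mu L_1'(0)I\neq0$ at $x=0$. By the inverse function theorem, for $a$ in any bounded set the law of $\Delta$ dominates a fixed multiple of Lebesgue measure on a fixed ball about $0$. Hence the Markov chain $(a_k)$ is Lebesgue irreducible and aperiodic, and bounded sets are small. Also, it almost surely leaves every bounded set, so stability has to be understood in distribution.

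We use the following facts about such chains [14]. Suppose that a ball $K$ is reached almost surely from every point. Then the chain is Harris recurrent, so it visits every ball infinitely often. It has an invariant measure $\nu$, unique up to a factor, which is finite and positive on balls and satisfies
$$\nu(E)=\int_K\mathbb E_a\sum_{k=0}^{\tau-1}1_E(a_k)\,\nu(da),\qquad \tau=\min\{k\ge1:a_k\in K\}.\tag{2.1}$$
If $\nu$ is finite we normalize it, and the law of $a_k$ converges to $\nu$ in total variation from every $a_0$. If $\nu$ is infinite, the fraction of time spent in any bounded set tends to zero almost surely.

**Definition 2.3** *The algorithm is* stable *if it is Harris recurrent with $\nu$ finite, and* null recurrent *if it is Harris recurrent with $\nu$ infinite. It is* transient *if $\|a_k\|\to\infty$ almost surely from every $a_0$.*

## 3 Results

Write $a=r\theta$, with $r=\|a\|$ and $\theta$ in the unit sphere $S$. The symbols $\nabla$ and $\nabla^2$ denote the gradient and Hessian on $S$. Positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

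When $r$ is large, only examples near the hyperplane $\theta^\perp$ produce an appreciable update. Accordingly, put
$$F=\int_{\mathbb R}\Phi(\psi(t))\,dt>0,\qquad m=\int_{\mathbb R}\psi(t)\,dt,\qquad\beta_y=\int_{\mathbb R}L_y'(t)^2\,dt,$$
and define
$$A(\theta)=\int_{X\cap\theta^\perp}(F-m\,y(x))\,p(x)\,dx,\qquad B(\theta)=\int_{X\cap\theta^\perp}\beta_{y(x)}\,xx^\top p(x)\,dx,\tag{3.1}$$
$$q(\theta)=A(\theta)+\tfrac\mu2\operatorname{tr}B(\theta).$$
Since $p(0)>0$, the matrix $B(\theta)$ is uniformly positive definite on the tangent space $\theta^\perp$. Let $\tilde A$ be defined like $A$, with $g(a^*,x)$ in place of $y(x)$.

### 3.1 Attractors at infinity

**Lemma 3.1** *Let $K$ be a convex body with $0$ in its interior, $\ell$ a Schwartz function and $w$ a smooth function. Put*
$$I_r(\theta)=r\int_K\ell(r\theta^\top x)\,w(x)\,dx,\qquad I_\infty(\theta)=\int_{\mathbb R}\ell\cdot\int_{K\cap\theta^\perp}w .$$
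*The functions $I_r$, $1\le r\le\infty$, are uniformly Lipschitz, and $|I_r-I_\infty|\le Cr^{-1/2}$. For each small $\delta>0$ there is a function $e_\delta$ on $S$, with $0\le e_\delta\le C$ and $\int_Se_\delta\le C\delta$, such that for almost every $\theta$*
$$\|\nabla I_r(\theta')-\nabla I_\infty(\theta)\|\le e_\delta(\theta)\quad\text{whenever }\ \delta^{-2}\le r<\infty,\ \ \|\theta'-\theta\|\le\delta.$$

The proof is in the appendix.

An expectation involving $y(x)$ splits into an integral over $X$ and one over the convex body $X\cap\{y=1\}$. So $A$ and $B$ are Lipschitz, and the conclusions of the lemma hold for $A_r(\theta):=rJ(r\theta)$, with limit $A$. Taking $\ell(t)=tL_y'(t)$, whose integral is $-\int L_y$, gives
$$r^2\,\partial_rJ=-A+O(r^{-1/2}).\tag{3.2}$$

**Theorem 3.2** *The following statements hold for $(J,A)$, and also for $(\tilde J,\tilde A)$.*

1. *If $\max A<0$, there is no attractor at infinity.*
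2. *If $\min A>0$, every solution starting outside some ball tends to infinity.*
3. *If $A$ has a strict local minimum with positive value, a nonempty open set of solutions tends to infinity.*
4. *If $\max A>0$, there is an attractor at infinity.*

**Proof:** Parts 1 and 2 follow from (3.2). Along a solution, $w=rJ=A+O(r^{-1/2})$ satisfies
$$\dot r=r^{-2}\big(w+O(r^{-1/2})\big),\qquad \dot w\le\dot r\,(J-r\dot r)\le C_0r^{-3/2}|\dot r|.$$
Hence for each $c>0$ there is $R_0$ such that, while $w\ge c$ and $r\ge R_0$, we have $\dot r\ge c/(2r^2)$ and $w+2C_0r^{-1/2}$ does not increase.

For part 3, take a small cap about the minimum $\theta_0$, on which $A>0$ and on whose boundary $A>A(\theta_0)$. A solution starting near $R\theta_0$, with $R$ large, has $A(\theta)\le A(\theta_0)+O(R^{-1/2})$ as long as $\theta$ is in the cap. So $\theta$ never leaves the cap, and $r\to\infty$.

For part 4, let $A(\theta_0)=3c>0$, and run the flow backwards from $R\theta_0$. If $R_0$ is large, then $w\ge c$ persists until $r=R_0$. This gives a point of norm $R_0$ whose forward solution obeys $\dot r\ge c/(2r^2)$ until it reaches radius $R$. Any limit of these points as $R\to\infty$ starts an unbounded solution. ∎

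### 3.2 Fixed step size

In this subsection constants may depend on $\mu$. Let
$$Z=\|a+\Delta\|^2-\|a\|^2=-2\mu\,tL_y'(t)+\mu^2L_y'(t)^2\|x\|^2,\qquad t=a^\top x.$$
The density of $t$ is at most $C/r$. Together with Lemma 3.1, this gives
$$\|\Delta\|+|Z|\le C,\qquad \mathbb E(\|\Delta\|+|Z|)\le C/r,\tag{3.3}$$
$$\mathbb E\,\Delta\Delta^\top=\frac{\mu^2}r\big(B+O(r^{-1/2})\big),\qquad\mathbb EZ=\frac{2\mu}r\big(q+O(r^{-1/2})\big).\tag{3.4}$$
Define the rescaled drift
$$\mathcal DV(a)=\mu^{-1}r^3\,\mathbb E[V(a+\Delta)-V(a)].$$
By (3.3) and (3.4),
$$\mathcal Dr^s=r^s\big(sq+O(r^{-1/2})\big),\qquad\mathcal D\log r=q+O(r^{-1/2}).\tag{3.5}$$

The direction $\theta$ will be governed by the operator
$$\mathcal Gh=\tfrac\mu2\operatorname{tr}(B\nabla^2h)-\nabla A^\top\nabla h,$$
acting on $W^{2,2n}(S)\subset C^{1,1/2}(S)$. It is uniformly elliptic, with Lipschitz leading coefficients and bounded drift. We use three standard consequences of the theory of strong solutions [6, Chapter 9] and the Krein–Rutman theorem.

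*(E1)* For each real $s$, the operator $\mathcal G+sq$ has a simple eigenvalue $\Lambda(s)$ with a strictly positive eigenfunction $\varphi_s$. The function $\Lambda$ is analytic and $\Lambda(0)=0$.

*(E2)* If $h>0$ and $(\mathcal G+sq)h\le bh$ on $S$, then $\Lambda(s)\le b$, with equality only if $h$ is a multiple of $\varphi_s$. If $h$ is positive on a nonempty open set, vanishes on its boundary, and satisfies $(\mathcal G+sq)h\ge bh$ in it, then $\Lambda(s)\ge b$.

*(E3)* There is a probability measure $\Pi$ on $S$, with full support, such that $\mathcal Gu=w-\int w\,d\Pi$ is solvable for every Lipschitz $w$. It is characterized by $\int\mathcal Gh\,d\Pi=0$ for all $h$, and $\Lambda'(0)=\int q\,d\Pi$.

The expression $e^{-u}\mathcal Ge^u=\mathcal Gu+\frac\mu2\nabla u^\top B\nabla u$ is convex in $u$. Applying (E2) to $\sqrt{\varphi_s\varphi_t}$ therefore shows that $\Lambda$ is convex. Equality at the midpoint of $s\neq t$ forces $\varphi_s/\varphi_t$, and hence $q$, to be constant. So either $\Lambda$ is strictly convex, or $q$ is constant and $\Lambda(s)=sq$. Put
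$$\lambda=\int q\,d\Pi,\qquad\kappa=\kappa(\mu)=\sup\{s\ge0:\Lambda(s)\le0\}.$$

**Theorem 3.3** *Assume $q\not\equiv0$, which excludes at most one value of $\mu$.*

1. *If $\lambda>0$, the algorithm is transient.*
2. *If $\lambda\le0$ and $\kappa\le3$, it is null recurrent.*
3. *If $\kappa>3$, it is stable. If $\kappa$ is also finite, then $\nu(\|a\|>R)\asymp R^{3-\kappa}$ for large $R$. If $\kappa=\infty$, all moments of $\nu$ are finite.*

In particular the algorithm is always transient for large $\mu$, since then $q>0$.

The function $A$ can have corners, for instance when $X$ is a cube, so $\varphi_s$ need not be twice differentiable. The next lemma, proved in the appendix, supplies test functions nonetheless. Let $\gamma=1/(8n)$.

**Lemma 3.4** *Let $h\in W^{2,2n}(S)$ with $\mathcal Gh$ Lipschitz. There are bounded functions $h^\pm$ on $\mathbb R^n$ such that, for large $r$,*
$$h^\pm=h(\theta)+O(r^{-\gamma}),\qquad \|\partial h^\pm/\partial a\|\le C/r,$$
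*and, for each real $s$,*
$$\pm\mathcal D(r^sh^\pm)\le r^s\big(\pm(\mathcal G+sq)h+C_sr^{-\gamma}\big).$$

**Proof of Theorem 3.3:** Put $V_s^\pm=r^s\varphi_s^\pm$. For large $r$,
$$V_s^\pm\asymp r^s,\qquad\pm\mathcal DV_s^\pm\le r^s\big(\pm\Lambda(s)\varphi_s+Cr^{-\gamma}\big).\tag{3.6}$$
Below, $K$ is a sufficiently large ball about $0$.

*Transience.* If $\lambda>0$, choose $s<0$ with $\Lambda(s)<0$. Then $V_s^+(a_k)$ is a positive supermartingale until $K$ is reached, and $V_s^+\to0$ at infinity. So from all sufficiently distant points the probability of reaching $K$ is at most $1/2$. The chain reaches such points almost surely, and therefore visits $K$ only finitely often. This holds for every large $K$.

*Recurrence.* If $\lambda<0$, choose $s>0$ with $\Lambda(s)<0$ and let $V=V_s^+$. If $\lambda=0$, then $q$ is not constant, so $\Lambda(s)>0$ for all $s\ne0$. In that case solve $\mathcal Gu=-q$ and let
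$$V=\log r+u^+-V^-_{-\gamma/2},\qquad\text{so that}\qquad\mathcal DV\le Cr^{-\gamma}-cr^{-\gamma/2}.$$
In both cases $V\to\infty$ at infinity, and $V(a_k)$ is a positive supermartingale until $K$ is reached. Such a supermartingale is almost surely bounded, while $(a_k)$ is not. So $K$ is reached almost surely, and (2.1) applies.

*The invariant measure.* Let $\sigma_R$ be the first time that $r\ge R$, and put
$$P(R)=\int_K\mathbb P_a(\sigma_R<\tau)\,\nu(da),\qquad E_R=\{R\le r\le3R\}.$$
Note that $P(R)>0$, because $\nu$ charges every ball. To leave $E_R$ after time $\sigma_{2R}$, the quantity $r^2$ must change by at least $3R^2$. Its mean absolute change per step in $E_R$ is at most $C/R$, so this takes at least $cR^3$ steps on average. Hence
$$\nu(E_R)\ge cR^3P(2R).\tag{3.7}$$
If $\lambda<0$, take $s\in(0,\kappa)$. At time $\sigma_R$ we have $V_s^+\le CR^s$. The mean increment of $V_s^+$ is negative outside $K$, and at most $-cR^{s-3}$ in $E_R$. So the mean time then spent in $E_R$ before $\tau$ is at most $CR^3$, and
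$$\nu(E_R)\le CR^3P(R).\tag{3.8}$$

It remains to estimate $P$. Suppose $V\asymp r^s$ with $s>0$. If $\mathcal DV\le0$ outside $K$, optional stopping at $\tau\wedge\sigma_R$ gives $P(R)\le CR^{-s}$. If $\mathcal DV\ge0$ outside $K$, it gives $P(R)\ge cR^{-s}$. For the latter bound, start at time $\sigma_{R_1}$, where $R_1$ is fixed so that $V\ge1+\sup_KV$ for $r\ge R_1$. There are three cases.

* If $0<\kappa<\infty$, then $\Lambda(\kappa)=0$ and $\Lambda<0$ on $(0,\kappa)$. Choose $s\in(0,\kappa)$ with $s>\kappa-\gamma$. By (3.6), $\mathcal D(V_\kappa^++V_s^+)\le0\le\mathcal D(V_\kappa^--V_s^+)$ outside $K$. Thus $P(R)\asymp R^{-\kappa}$ and $\nu(E_R)\asymp R^{3-\kappa}$.
* If $\kappa=\infty$, the functions $V_s^+$ give $\nu(E_R)\le C_sR^{3-s}$ for every $s>0$.
* If $\lambda=0$, so that $\kappa=0$, the function $V_1^-$ gives $\nu(E_R)\ge cR^2$.

Summing over $R=3^j$ proves parts 2 and 3. ∎

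### 3.3 Small step sizes

The exponent $\kappa$ depends on the noise through $B$. As $\mu\to0$ this dependence disappears, and a condition on the cost alone remains. We assume:

*(H)* $A$ is $C^3$ on a neighbourhood of $\{A\ge0\}$, and $\nabla A\ne0$ on $\{A=0\}$.

Lemma 3.6 below gives sufficient conditions for (H). Let $\chi(\theta)$ be the sum of the absolute values of the negative eigenvalues of $\nabla^2A(\theta)$, and put
$$\kappa_0=\min\left\{\frac{\chi(\theta)}{A(\theta)}:\ \nabla A(\theta)=0,\ A(\theta)>0\right\},\qquad\min\emptyset=\infty.\tag{3.9}$$
The critical points need not be isolated or nondegenerate.

**Theorem 3.5** *Assume (H). Then $J$ has an attractor at infinity if and only if $\kappa_0<\infty$. Moreover $\kappa(\mu)\to\kappa_0$ as $\mu\to0$, and the following hold for all sufficiently small $\mu$.*

1. *If $\kappa_0=\infty$, the algorithm is stable and $\nu$ has all moments.*
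2. *If $3<\kappa_0<\infty$, it is stable and $\nu(\|a\|>R)\asymp R^{3-\kappa(\mu)}$.*
3. *If $0<\kappa_0<3$, it is null recurrent.*
4. *If $\kappa_0=0$, it is null recurrent or transient.*

Here is an informal reading of the threshold. Near a critical direction, and in rescaled time, $\log r$ grows at rate $A$ while the probability of remaining nearby decays at rate $\chi$. So an excursion reaches radius $R$ with probability about $R^{-\chi/A}$. Coming back takes about $R^3$ steps. The mean length of an excursion is therefore finite when $\chi>3A$.

**Proof:** By (H), $\max A\neq0$, and $\kappa_0=\infty$ exactly when $\max A<0$. The first assertion now follows from Theorem 3.2. If $\max A<0$, then $q<0$ for small $\mu$, and (E2) with $h=1$ gives $\kappa=\infty$.

So let $\max A>0$ and fix $s>0$. We show that, for small $\mu$, $\Lambda(s)<0$ if $s<\kappa_0$, and $\Lambda(s)>0$ if $s>\kappa_0$. By convexity of $\Lambda$ and Theorem 3.3, this proves everything.

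For a $C^2$ function $U$ independent of $\mu$,
$$e^{-U/\mu}(\mathcal G+sq)e^{U/\mu}=\frac1\mu\mathcal H(\nabla U)+\Big[\tfrac12\operatorname{tr}(B\nabla^2U)+sA\Big]+O(\mu),\tag{3.10}$$
where $\mathcal H(\xi)=\frac12\xi^\top B\xi-\nabla A^\top\xi$. The function $\mathcal H$ is convex, and $\mathcal H(0)=0$. Write $v=\nabla A$ and $H=\nabla^2A$. Recall that, for positive definite symmetric $N$ and $B'$, the equation
$$NY+YN=B'\tag{3.11}$$
has a positive definite solution $Y$, and that then $\operatorname{tr}(B'Y^{-1})=2\operatorname{tr}N$.

*The case $s<\kappa_0$.* Choose $d>0$ so that $A$ is $C^3$ near $\{A\ge-2d\}$ and has no critical point in $\{-2d\le A\le0\}$. Let $\mathcal C$ be the compact set of critical points with $A>0$. Choose $b>0$ with $bB\le I$ on $S$, and let $\eta\in(0,1)$.

At a point of $\mathcal C$, let $E$ be the span of the eigenvectors of $H$ with negative eigenvalues. Solve (3.11) on $E$, with $N=-H|_E$ and $B'$ the compression of $B$. Put $Q=-N^{-1}Y^{-1}N^{-1}$ on $E$, and $Q=0$ on $E^\perp$. For a tangent vector $z$, the vector $\xi=HQz$ lies in $E$, and the component of $z$ in $E$ is $NY\xi$. Hence $z^\top\xi=\frac12\xi^\top B\xi$. Also $HQH=-Y^{-1}$ on $E$, so $\frac12\operatorname{tr}(BHQH)=-\chi$.

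Any smooth symmetric extension of $Q$ therefore satisfies, near this point and for all $z$,
$$\tfrac12(HQz)^\top B(HQz)-z^\top HQz\le\tfrac18\eta b\|z\|^2,\qquad\tfrac12\operatorname{tr}(BHQH)\le-\chi+\eta.\tag{3.12}$$
These conditions are convex in $Q$. A partition of unity thus gives one smooth symmetric field $Q$ satisfying them on a neighbourhood of $\mathcal C$.

For $\delta>0$, take a smooth $\zeta:[0,\infty)\to[0,1]$ which equals $1$ near $0$, vanishes beyond $\delta$, and has $|t\zeta'(t)|\le\delta$. Put
$$U_1=\tfrac12\zeta(\|v\|)\,v^\top Qv$$
near $\mathcal C$. For small $\delta$ this extends by zero to a $C^2$ function supported where (3.12) holds and $A>0$. We have $\nabla U_1=\zeta HQv+O(\delta\|v\|)$, and $\nabla^2U_1=HQH$ on $\mathcal C$. By (3.12) we can fix $\delta$ so that $\mathcal H(\nabla U_1)\le\frac14\eta b\|v\|^2$.

Next let $U_2=b\,\omega(A)$, where $\omega$ is smooth, $0\le\omega'\le1$, $\omega'=0$ below $-2d$ and $\omega'=1$ above $-d$. Then $U_2$ is $C^2$, and $\mathcal H(\nabla U_2)\le-\frac12b\,\omega'(A)\|v\|^2$. For $U=(1-\eta)U_1+\eta U_2$, convexity gives
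$$\mathcal H(\nabla U)\le-\tfrac14\eta b\,\omega'(A)\|v\|^2.$$
The right side is continuous, and vanishes only on $\mathcal C$ and where $\omega'(A)=0$.

Where $\omega'(A)=0$ we also have $\omega''(A)=0$, so the square bracket in (3.10) equals $sA\le-sd$. On $\mathcal C$ the bracket is at most $sA-\chi+C\eta$, with $C$ independent of $\eta$ and $Q$. This is negative if $\eta$ was chosen small, since $s<\kappa_0$. By compactness, (3.10) is bounded above by a negative constant for small $\mu$. So $\Lambda(s)<0$ by (E2).

*The case $s>\kappa_0$.* Take a point of $\mathcal C$ with $sA>\chi$, and normal coordinates $z$ about it. Split the tangent space as $E_1\oplus E_2$, according to the nonpositive and positive eigenvalues of $H$. On $E_1$ solve (3.11) with $N=\eta I-H|_{E_1}$ and $B'$ the compression of $B$, and call the solution $Y_1$. Let $Y=Y_1\oplus TI$.

The matrix $B+HY+YH$ has first diagonal block $2\eta Y_1$. Its second diagonal block is at least $2TH|_{E_2}$, and its other blocks do not depend on $T$. So it is positive definite for large $T$. For $U=-\frac12z^\top Y^{-1}z$ we obtain, near $z=0$,
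$$\mathcal H(\nabla U)=\tfrac12(Y^{-1}z)^\top(B+HY+YH)(Y^{-1}z)+o(\|z\|^2)\ge c\|z\|^2.$$
At $z=0$ the bracket in (3.10) equals $sA-\chi-\eta\dim E_1-O(1/T)$. Choose $\eta$ small and then $T$ large so that this is positive.

There are then $c_1,c_2>0$ such that, for small $\mu$, the function $h=e^{U/\mu}-e^{-c_1/\mu}$ satisfies on $\{U>-c_1\}$
$$(\mathcal G+sq-c_2)h\ge\big(c_2+c\|z\|^2/\mu\big)e^{U/\mu}-Ce^{-c_1/\mu}.$$
The right side is nonnegative for small $\mu$: use the term $c_2$ where $U\ge-c_1/2$, and the term $c\|z\|^2/\mu$ elsewhere. By (E2), $\Lambda(s)\ge c_2>0$. ∎

**Lemma 3.6** *Suppose that either*

1. *$\partial X$ is smooth and $F<m$, or*
2. *$p$ vanishes near $\partial X$ and near the decision boundary.*

*Then (H) holds, except for $\varepsilon$ in a set of measure zero.*

**Proof:** Write $A=\sigma(F-m\bar y)$, where $\sigma(\theta)=\int_{X\cap\theta^\perp}p$ and $\bar y(\theta)$ is the mean label on the section. In case 2 both functions are smooth.

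In case 1, $A\ge0$ implies $\bar y<1$. Where $\bar y<1$, the hyperplane $\theta^\perp$ crosses the decision boundary at an interior point of $X$. Locally we may choose this point smoothly in $\theta$, together with an orthonormal frame of $\theta^\perp$ whose first vector is along the projection of $a^*$. In polar coordinates about this point, the two labels occupy fixed hemispheres and the radial limits are smooth. So $\sigma$ and $\bar y$ are smooth on $\{\bar y<1\}$.

In both cases (H) can fail only if $F$ is a critical value of $m\bar y$, a function which does not depend on $\varepsilon$. Since $dF/d\varepsilon<0$, Sard's theorem finishes the proof. ∎

## 4 Application — Odd Parametrizations of a Half Space

The parametrization $f_3$ of [4] has $\psi(t)=te^{-t^2}$, so $m=0$. An attractor at infinity was observed there numerically, but its existence was not proved. The next result covers every odd $\psi$. It also covers any fixed $\psi$ once $\varepsilon$ is small, because $F\to\int|\psi|>|m|$ as $\varepsilon\to0$.

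**Theorem 4.1** *Suppose $|m|<F$, and let $X$, $p$, $a^*$ and $\mu$ be arbitrary as in section 2. For both $J$ and $\tilde J$, all solutions starting outside some ball tend to infinity. From every $a_0$, including $a_0=a^*$, almost surely*
$$0<3\mu\min q\le\liminf_{k\to\infty}\frac{\|a_k\|^3}k\le\limsup_{k\to\infty}\frac{\|a_k\|^3}k\le3\mu\max q,$$
*and every point of $S$ is a limit point of $a_k/\|a_k\|$.*

**Proof:** The functions $A$, $\tilde A$ and $q$ are positive. Theorem 3.2 gives the first claim, and Theorem 3.3 gives $r_k=\|a_k\|\to\infty$.

By (3.5), the conditional mean increment of $r_k^3$ is $3\mu q+o(1)$. By (3.3), $r_k^2=O(k)$, and the conditional variance of the increment is $O(r_k)=O(\sqrt k)$. The strong law for martingales gives the displayed bounds.

Given an open cap in $S$, take a Lipschitz $w\ge0$ supported in it with $\int w\,d\Pi=1$, and solve $\mathcal Gu=w-1$. On the event that the cap is visited only finitely often, the conditional mean increments of $u^+(a_k)$ are eventually at most $-c/k$. Their conditional variances are $O(r_k^{-3})=O(1/k)$, so the martingale part is $o(\log k)$. Then $u^+(a_k)\to-\infty$, which is impossible because $u^+$ is bounded. Apply this to a countable base of caps. ∎

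So the estimated half space never stops turning as it escapes. The statement about the flows also holds for $n=1$, where the substitution $t=ax$ and dominated convergence give (3.2) with error $o(1)$.

## 5 Application — Uniform Examples in a Ball

Let $X$ be the unit ball and $p$ be uniform. Suppose $m>F$, and put $\varrho=F/m$. For any $\psi$ with $m>0$, every $\varrho\in(0,1)$ is attained by a suitable $\varepsilon$. Equivalently, for a given $\varepsilon$ it is attained by a suitable multiple of $\psi$.

Let $d=1/\|a^*\|$ and $z=d\,\theta^\top a^*$. Let $M(u)$ be the fraction of the unit ball of $\mathbb R^{n-1}$ on which the first coordinate exceeds $u$. Then $A$ is a positive constant times
$$2M\big(d/\sqrt{1-z^2}\big)-1+\varrho.$$
If $2M(d)<1-\varrho$, then $A<0$. If $2M(d)>1-\varrho$, then (H) holds and the critical set in $\{A>0\}$ is the equator $z=0$. Differentiating twice in $z$ gives
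$$\kappa_0=\frac{2d\,|M'(d)|}{2M(d)-1+\varrho}.\tag{5.1}$$
In the plane, $M(u)=(1-u)/2$ on $[0,1]$, and the result is especially simple.

**Theorem 5.1** *Let $n=2$ and $t=\varrho\|a^*\|$. If $t<1$, the gradient flow of $J$ has no unbounded forward orbit. If $t>1$, it has exactly two. For all sufficiently small $\mu$:*

1. *If $t<1$, the algorithm is stable and $\nu$ has all moments.*
2. *If $1<t<4/3$, it is stable, and the tail exponent $\kappa(\mu)-3$ tends to $(4-3t)/(t-1)$ as $\mu\to0$.*
3. *If $t>4/3$, it is null recurrent.*

**Proof:** For $t>1$, formula (5.1) reads $\kappa_0=1/(t-1)$. So Theorem 3.5 gives everything except the count of orbits.

Put $w=1/r$ and $\Theta(w,\theta)=rJ(r\theta)$. Then
$$\Theta=\sum_{y=\pm1}\int L_y(u)\,R_y(\theta,wu)\,du,$$
where $R_y(\theta,b)$ is the integral of $p$ over the part of the line $\theta^\top x=b$ with label $y$. For $\theta$ near $\{A\ge0\}$ and small $b$, this line crosses the decision boundary inside the disc, so $R_y$ is smooth there.

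Insert a smooth cutoff in $b=\theta^\top x$. The part of $\Theta$ coming from small $b$ is smooth across $w=0$. The remaining part, written as an integral over $x$, vanishes with all its derivatives faster than any power of $w$. Hence $\Theta$ extends smoothly across $w=0$ near $\{A\ge0\}$, with $\Theta(0,\cdot)=A$.

After multiplication of the vector field by $r^3$, the flow becomes
$$\dot w=-w(\Theta+w\,\partial_w\Theta),\qquad\dot\theta=-\partial_\theta\Theta.$$
The two maxima of $A$ on the circle $w=0$ are hyperbolic saddles, with eigenvalues $-A$ and $\chi$. Their unstable manifolds lie in the circle. Each has one stable branch in $w>0$, and these are two unbounded orbits.

Along any unbounded solution $J$ decreases to $0$, so $\Theta>0$. Its limit points on the circle therefore have $A\ge0$. Such a point must be a saddle. Otherwise the flow on the circle would carry it into $\{A<0\}$, and by continuous dependence the solution would reach $\Theta<0$. Finally, a solution which accumulates at a hyperbolic saddle without lying on its stable manifold also accumulates at other points of its unstable manifold. So the solution is one of the two stable branches. ∎

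Thus the attractor consists of two orbits throughout $t>1$. For $t<4/3$ the estimates nevertheless converge in distribution. For $t>4/3$ they spend asymptotically all their time outside any given ball, however small the step size.

## 6 Nonuniformly Distributed Examples

Section 7 of [4] asks whether a change of distribution can create an attractor at infinity which is absent for uniform examples. It can.

**Theorem 6.1** *Let $X$ be the unit ball, $n\ge2$ and $\varepsilon>0$. There are a localized parametrization and a target such that neither $J$ nor $\tilde J$ has an attractor at infinity for uniform examples, while both have one for some smooth positive density.*

**Proof:** Take functions $\psi$ as in Definition 2.1 which converge to $1_{[0,3]}$ in $L^1$, and uniformly on compact subsets of $(0,3)$. Then $F\to3\Phi(1)$ and $m\to3$.

Let $\|a^*\|=1+\delta$. On $\|x\|\le1-2\delta$ we have $y=1\ge g(a^*,x)$, and $g(a^*,x)\to\Phi'(1)$ uniformly. The rest of each central section has relative volume $O(\delta)$. So for uniform $p$, both $A$ and $\tilde A$ are at most a positive constant times
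$$3\Phi(1)-3\Phi'(1)+O(\delta)+o(1).$$
Strict convexity gives $\Phi(1)<\Phi'(1)$. Fix $\delta$, and then $\psi$, so that the displayed expression is negative and $m>0$.

Now add to $p$ a large multiple of a smooth bump inside the negatively labelled cap, and normalize. On that cap both $F-my$ and $F-mg(a^*,x)$ are positive. So $A$ and $\tilde A$ become positive for a hyperplane through the centre of the bump. Theorem 3.2 gives both claims. ∎

Even an open set of unbounded solutions need not capture the estimates permanently.

**Theorem 6.2** *In the setting of Theorem 5.1, let $t>1$. There are smooth positive densities, arbitrarily $C^1$-close to the uniform one, for which an open set of solutions tends to infinity and the algorithm is null recurrent for all small $\mu$.*

**Proof:** Use polar coordinates on $X$, with angle $\phi$ measured from $-a^*$, and index $\theta$ by the angle of the line $\theta^\perp$. Let $\zeta$ be an even bump with $\zeta''(0)<0$, and let $\zeta_1\ge0$ be a bump supported in $(d,1)$. For small $\delta$, subtract
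$$\delta^{3/2}\zeta(\phi/\delta)\,\zeta_1(\|x\|)$$
from the uniform density. Normalizing multiplies $A$ and $B$ by a common constant, which we ignore.

Near $\phi=0$ the function $A$ changes by $-c\delta^{3/2}\zeta(\phi/\delta)$. So it acquires a nondegenerate local minimum with positive value. Condition (H) persists, $\kappa_0=0$, and an open set of solutions escapes by Theorem 3.2. By Theorems 3.3 and 3.5, it remains to show that $\lambda<0$ for small $\mu$.

Here $A$ and $B$ are scalar, even and periodic in $\phi$, so $U(\phi)=\int_0^\phi A'/B$ is periodic. Since
$$B^{-1}e^{-2U/\mu}\,\mathcal Gh=\tfrac\mu2\big(e^{-2U/\mu}h'\big)',$$
the measure $\Pi$ has density proportional to $B^{-1}e^{-2U/\mu}$.

For the uniform density, $U$ decreases with $A$ on $[0,\pi/2]$. So for small $b>0$, its minimum over $\{A\ge-b\}$ strictly exceeds its global minimum. The perturbation leaves this set unchanged, and changes $U$ uniformly by $o(1)$ as $\delta\to0$. Hence, for fixed small $\delta$, $\Pi(A\ge-b)\to0$ as $\mu\to0$. It follows that $\limsup_{\mu\to0}\lambda\le-b$. ∎

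## 7 Conclusions

For localized parametrizations of half spaces satisfying (H), the absence of an attractor at infinity is sufficient for stability at small step sizes, but not necessary. Boundedness of almost every solution of the gradient flow is not sufficient. The dividing line is the inequality $\chi>3A$ at the critical directions with $A>0$, and it can be tested from integrals over central sections of the sample space.

We have not decided the borderline case $\kappa_0=3$. When $A$ has corners in $\{A\ge0\}$, Theorem 3.3 still applies, but we have not found a general formula for the limit of $\kappa(\mu)$. Our results concern loss of the estimates to infinity, and do not say near which finite minimum a stable algorithm concentrates.

## Appendix—Proofs of Lemmas 3.1 and 3.4

**Proof of Lemma 3.1.** Let $\rho$ be the radial function of $K$, which is Lipschitz and bounded away from zero. Let $o_\delta(\xi)$ be the oscillation of $\nabla\rho$ over the points of differentiability within distance $3\delta$ of $\xi$. We first show that
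$$\int_So_\delta\le C\delta.\tag{A.1}$$

Let $\phi$ be the gauge of $K$, let $T=6\sqrt n\,\delta$, and put
$$D(x)=\sum_{i=1}^n\big[\phi(x+Te_i)+\phi(x-Te_i)-2\phi(x)\big].$$
After subtraction of a supporting affine function at $x$, the convex function $\phi$ lies between $0$ and $D(x)$ at the points $x\pm Te_i$. The same then holds on the ball of radius $6\delta$ about $x$. So its gradient oscillates by at most $D(x)/\delta$ on the ball of radius $3\delta$.

Integration along coordinate lines, on which $\phi$ is convex and Lipschitz, gives $\int_{\|x\|\le1}D\le CT^2$. The gradient of $\phi$ is homogeneous of degree zero, and $\rho=1/\phi$ on $S$. This proves (A.1).

For a kernel $\Gamma(u,\omega)$ on $\mathbb R\times S$, define
$$T_r\Gamma(\theta)=r\int_S\Gamma(r\theta^\top\omega,\omega)\,d\omega,\qquad T_\infty\Gamma(\theta)=\int_{S\cap\theta^\perp}\int_{\mathbb R}\Gamma(u,\xi)\,du\,d\xi.$$
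For $n=2$, $d\xi$ is counting measure. In polar coordinates, $I_r=T_rG$ for $1\le r\le\infty$, where
$$G(u,\omega)=\int_0^{\rho(\omega)}\ell(su)\,w(s\omega)\,s^{n-1}ds.$$

Let $\Omega$ be one of the matrices $e_ie_j^\top-e_je_i^\top$. The derivative of $G$ in $\omega$ along $\Omega\omega$ is
$$G_\Omega=\ell(\rho u)\,w(\rho\omega)\,\rho^{n-1}\,\nabla\rho^\top\Omega\omega+\int_0^\rho\ell(su)\,\frac{\partial w}{\partial x}(s\omega)^\top\Omega\omega\;s^n\,ds.$$
Rotating the variable of integration together with $\theta$ gives $\nabla I_r^\top\Omega\theta=T_rG_\Omega$. This holds everywhere for $r<\infty$, and almost everywhere for $r=\infty$. These derivatives determine the gradient, since $\sum_{i<j}(\Omega\theta)(\Omega\theta)^\top=I-\theta\theta^\top$.

Because $n\ge2$, both $\Gamma=G$ and $\Gamma=G_\Omega$ satisfy, where defined,
$$|\Gamma(u,\omega)|\le\frac C{1+u^2},\qquad|\Gamma(u,\omega)-\Gamma(u,\xi)|\le\frac{C\,o(\xi)}{1+u^2}\quad\text{for }\|\omega-\xi\|\le3\delta.$$
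Here $o=\delta$ for $G$, and $o=\delta+o_\delta$ for $G_\Omega$. In particular the $I_r$ are uniformly Lipschitz.

Now let $r\ge\delta^{-2}$ and $\|\theta'-\theta\|\le\delta$. Choose a rotation $O$ with $O\theta=\theta'$ and $\|O-I\|\le\delta$. In $T_r\Gamma(\theta')$ substitute
$$\omega=O\Big(\sqrt{1-u^2/r^2}\;\xi+\frac ur\,\theta\Big),\qquad r\,d\omega=(1-u^2/r^2)^{(n-3)/2}\,du\,d\xi.$$
The range $|u|>1/\delta$ contributes $O(\delta)$, both here and in $T_\infty\Gamma(\theta)$. For $|u|\le1/\delta$ the Jacobian factor is $1+O(\delta^2)$, and $\|\omega-\xi\|\le3\delta$. Hence
$$|T_r\Gamma(\theta')-T_\infty\Gamma(\theta)|\le C\delta+C\int_{S\cap\theta^\perp}o(\xi)\,d\xi.$$

With $\Gamma=G$ and $\delta=r^{-1/2}$, this bounds $I_r-I_\infty$. With $\Gamma=G_\Omega$, it gives the gradient estimate for $e_\delta(\theta)=C\delta+C\int_{S\cap\theta^\perp}o_\delta$. This function is bounded, and $\int_Se_\delta\le C\delta$ by (A.1) and rotation invariance. ∎

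**Proof of Lemma 3.4.** It suffices to construct $h^+$, since we may take $h^-=-(-h)^+$. Let $M$ bound $|\nabla A_r^\top\nabla h|$ for all $r\ge1$. For a large integer $j$, put $\delta=e^{-j/4}$ and
$$b_j(\theta)=\sup\Big\{-\nabla A_r(\theta')^\top\nabla h(\theta')-\frac{2M}\delta\|\theta-\theta'\|\ :\ \theta'\in S,\ \delta^{-2}\le r<\infty\Big\}.$$
Then $|b_j|\le M$, the Lipschitz constant of $b_j$ is at most $2M/\delta$, and $b_j\ge-\nabla A_r^\top\nabla h$ for $r\ge\delta^{-2}$.

Only points with $\|\theta'-\theta\|\le\delta$ matter in the supremum. By Lemma 3.1 and the Hölder continuity of $\nabla h$,
$$|b_j+\nabla A^\top\nabla h|\le C(e_\delta+\delta^{1/2})\quad\text{almost everywhere}.$$
The $L^{2n}$ norm of the right side is at most $C\delta^{1/(2n)}$.

Let $\mathcal G_0=\frac\mu2\operatorname{tr}(B\nabla^2\,\cdot\,)$, and solve
$$(\mathcal G_0-1)u_j=\mathcal Gh-h-b_j.$$
Then $(\mathcal G_0-1)(u_j-h)=-(b_j+\nabla A^\top\nabla h)$. The $W^{2,2n}$ estimate and the Schauder estimate [6, Chapters 6 and 9] give
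$$\|u_j-h\|_{C^1}\le C\delta^{1/(2n)},\qquad\|u_j\|_{C^{2,1/2}}\le C/\delta.$$
Consequently, everywhere on $S$ and for $r\ge\delta^{-2}$,
$$\mathcal G_0u_j-\nabla A_r^\top\nabla u_j\le\mathcal Gh+C\delta^{1/(2n)}.$$

Extend $u_j$ and $h$ to be constant along rays. Let $|\log r-j|\le2$, so that $\delta\asymp r^{-1/4}$. The remainder in the second order Taylor expansion of $u_j(a+\Delta)$ is $O(\delta^{-1}r^{-5/2}\|\Delta\|^{5/2})$. Using $\mathbb E\Delta=-\mu\,\partial J/\partial a$, (3.3) and (3.4), we get
$$\mathcal Du_j=\mathcal G_0u_j-\nabla A_r^\top\nabla u_j+O(\delta^{-1}r^{-1/2})\le\mathcal Gh+Cr^{-\gamma}.$$

Take a smooth $\zeta\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. Put $\zeta_j=\zeta(\log r-j)$ and $h^+=\sum_j\zeta_ju_j$, the sum being over large $j$. The bounds on $h^+-h$ and $\partial h^+/\partial a$ follow from the $C^1$ estimate. With $a'=a+\Delta$ and $r$ large,
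$$h^+(a')-h^+(a)=\sum_j\zeta_j(a)\big(u_j(a')-u_j(a)\big)+\sum_j\big(\zeta_j(a')-\zeta_j(a)\big)\big(u_j(a')-h(a')\big).$$
The second sum is $O(|Z|r^{-2-\gamma})$, so its mean is $O(r^{-3-\gamma})$. Hence $\mathcal Dh^+\le\mathcal Gh+Cr^{-\gamma}$.

Finally, the product of the increments of $r^s$ and $h^+$ is $O(r^{s-3}|Z|\,\|\Delta\|)$, whose mean is $O(r^{s-4})$. Therefore
$$\mathcal D(r^sh^+)=r^s\,\mathcal Dh^++h^+\,\mathcal Dr^s+O(r^{s-1}),$$
and (3.5) completes the proof. ∎

## References

[1] L. Arnold. A formula connecting sample and moment stability of linear stochastic systems, *SIAM J. Appl. Math.* **44** (1984), 793–802.

[2] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis, arXiv:2406.09241, 2024.

[3] P.H. Baxendale. Invariant measures for nonlinear stochastic differential equations, in *Lyapunov Exponents*, Lecture Notes in Math. 1486. Berlin: Springer, 1991, 123–140.

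[4] K.L. Blackmore, R.C. Williamson, and I.M.Y. Mareels. Local minima and attractors at infinity for gradient descent learning algorithms, *J. Math. Systems, Estimation, and Control* **6(2)** (1996), 1–18.

[5] N. Georgiou, M.V. Menshikov, A. Mijatović, and A.R. Wade. Anomalous recurrence properties of many-dimensional zero-drift random walks, arXiv:1506.08541, 2015.

[6] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Berlin: Springer, 1983.

[7] M.G. Krein and M.A. Rutman. Linear operators leaving invariant a cone in a Banach space, *Uspekhi Mat. Nauk* **3(1)** (1948), 3–95.

[8] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD, *Int. Conf. on Machine Learning*, 2021.

[9] D.P. Herzog and J.C. Mattingly. Noise-induced stabilization of planar flows I, *Electron. J. Probab.* **20** (2015), no. 111.

[10] L. Hodgkinson and M.W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization, *Int. Conf. on Machine Learning*, 2021.

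[11] R.Z. Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems, *Theory Probab. Appl.* **12** (1967), 144–147.

[12] Y. Kifer. Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states, *Israel J. Math.* **70** (1990), 1–47.

[13] J. Lamperti. Criteria for the recurrence or transience of stochastic process I, *J. Math. Anal. Appl.* **1** (1960), 314–330.

[14] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. London: Springer, 1993.
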